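\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,times,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Acc}{\mathrm{Acc}}

\begin{document}
\title{How Wide Must a Reusable Semirobust Subnetwork Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subnetwork is semirobust if some head turns it into an adversarially robust classifier. We ask how wide its last layer must be if it is frozen once and must stay within $\eta$ of the best robust accuracy for every class prior, with only the head retrained. Without an attacker, $K-1$ neurons suffice for $K$ classes. With an attacker and two classes, one neuron suffices, in line with the Huber--Strassen theorem. We prove that for every $K\ge3$ the worst-case width lies between $(c/\eta)^{(K-1)/2}$ and $(C/\eta)^{(K-1)/2}$, for absolute constants $c$ and $C$. It is therefore unbounded as $\eta\to0$ already for three classes, and exponential in $K$ at a small fixed tolerance. The lower bound holds for an $L_\infty$ attack, nearly uniform priors, and all continuous subnetworks. The same expression gives the number of bits of class-conditional mutual information that consecutive layers must share under attack. The exponent $(K-1)/2$ for width is unchanged if heads may randomize.
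\end{abstract}

\section{Introduction}
Adversarial training is expensive, so it is attractive to train a subnetwork robustly once, freeze it, and retrain only the later layers \cite{shafahi}. Craig, Andle, Nowak and Yasaei Sekeh \cite{craig} call a subnetwork \emph{semirobust} when some function of its output classifies robustly. They seek minimal subnetworks that confer robustness on the whole network. They also measure the class-conditional mutual information $\rho$ between consecutive layers, and they suggest that the amount required may vary with the number of classes.

For one fixed distribution, very little is required of the last frozen layer. A single neuron can hold the prediction of a nearly optimal robust classifier, and that prediction carries at most $\log_2K$ bits. However, a subnetwork is frozen in order to be reused. The mildest form of reuse keeps the classes and the attack fixed and changes only the class prior, or equivalently the cost of an error on each class. Without an attacker this is cheap: the $K-1$ likelihood ratios determine an optimal classifier for every prior. For two classes, the theory of Huber and Strassen \cite{hs} says that a single statistic continues to suffice under attack.

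We determine what happens with more classes. One can always store a separate robust classifier for each prior in a sufficiently fine net. Our main result is that this cannot be improved in general.

\begin{center}
\begin{tcolorbox}
\textit{With three or more classes, a frozen subnetwork may need width and layer-wise dependency proportional to the number of priors for which it remains nearly optimally semirobust.}
\end{tcolorbox}
\end{center}

\paragraph{Contributions}
(1) We \textbf{determine the worst-case width} of a reusable semirobust subnetwork, up to an absolute constant in the base of the exponential. In particular, the Huber--Strassen statistic has no three-class analogue in any fixed number of continuous coordinates. (2) We prove a \textbf{matching necessary threshold for the dependency} $\rho$ studied in \cite{craig}. (3) We show that \textbf{randomized heads give the same exponent} for width, although they make the choice of head a convex problem.

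\section{Subnetwork Sufficiency}
\paragraph{Notations}
A \emph{task} consists of Borel probability measures $P_1,\dots,P_K$ on $\R^d$, with $K\ge2$, and a compact perturbation set $S\ni0$. Class indices are read modulo $K$, and $|\cdot|$ applied to a vector is the Euclidean norm. Priors $\pi$ range over the probability simplex $\Delta_K$. The robust accuracy of a Borel classifier $g:\R^d\to\Delta_K$ is
\[
\Acc_\pi(g)=\sum_y\pi_y\,\E_{X\sim P_y}\Big[\inf_{\delta\in S}g_y(X+\delta)\Big].
\]
The infimum is universally measurable, so the expectation is defined. A \emph{subnetwork} of width $k\ge1$ is a Borel map $F:\R^d\to\R^k$, and a \emph{head} is a Borel map $G:\R^k\to\Delta_K$. As in \cite{craig}, heads output a single class, identified with a vertex of $\Delta_K$, unless we call them \emph{randomized}. Put
\[
\gamma_\pi(F)=\sup_G\Acc_\pi(G\circ F),\qquad \gamma^*_\pi=\gamma_\pi(\mathrm{id}).
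\]
With one-hot labels, $\gamma_\pi(F)$ is the supremum of those $\gamma$ for which $F$ is $\gamma$-semirobust in the sense of \cite[Definition 1]{craig}. The letters $c,C$ denote positive absolute constants whose values may change.

\begin{definition}
{\rm (Sufficient Subnetwork)} Let $0<\eta<1$. A subnetwork $F$ \emph{serves} the prior $\pi$ if $\gamma_\pi(F)\ge\gamma^*_\pi-\eta$. It is \emph{$\eta$-sufficient} if it serves every prior. Let $W(K,\eta)$ be the least $k$ such that every $K$-class task, in every dimension, has a continuous $\eta$-sufficient subnetwork of width $k$. Define $W_{\rm rand}(K,\eta)$ in the same way, using randomized heads in both $\gamma_\pi(F)$ and $\gamma_\pi^*$.
\end{definition}

Continuity prevents a subnetwork from interleaving the digits of all its inputs in one real number. We place no restriction on depth, numerical precision, or the complexity of the head.

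\subsection{Sufficiency guarantees}
We begin with upper bounds. Parts (a) and (b) below are classical in substance and provide the comparison for our results.

\begin{theorem}\label{thm:upper}
Every task has a continuous $\eta$-sufficient subnetwork of at most the width shown below, with or without randomized heads. For non-randomized heads, it also has a finite-valued $\eta$-sufficient subnetwork whose output takes at most the number of bits shown.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Setting & Width & Bits\\
\midrule
(a) No attack, $S=\{0\}$ & $K-1$ & $CK\log(K/\eta)$\\
(b) Any attack, $K=2$ & $1$ & $C\log(2/\eta)$\\
(c) Any attack, any $K$ & $(C/\eta)^{(K-1)/2}$ & $(C/\eta)^{(K-1)/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Part (c) stores a list of classifiers. The length of the list is controlled by the following variant of known results on approximation by polytopes \cite{dudley,bi,nnr}. All proofs are in the appendix.

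\begin{lemma}\label{lem:net}
Every nonempty $\mathcal P\subseteq[0,1]^K$ has a subset $\mathcal P'$ of size at most $(C/\eta)^{(K-1)/2}$ such that $\max_{P\in\mathcal P'}\langle\pi,P\rangle\ge\sup_{P\in\mathcal P}\langle\pi,P\rangle-\eta$ for every prior $\pi$.
\end{lemma}

\subsection{Necessary width and dependency}
\begin{theorem}\label{thm:main}
Let $K\ge3$, and let $n$ be an integer with $1\le n\le(c/\eta)^{(K-1)/2}$. There are a task in dimension $d=n\lceil\log_2K\rceil$ with $S=[-1,1]^d$, and $n$ priors whose entries are within $1\%$ of $1/K$, with the following property. Suppose that $F:\R^d\to\R^k$ serves $N$ of these priors.
\begin{enumerate}[label=(\roman*),nosep]
\item If $F$ is continuous, then $k\ge N/6$.
\item Let $Y$ be uniform and $X\sim P_Y$. Under a random attack $\delta\in S$ whose law depends on $(X,Y)$ but not on $F$, we have $H(F(X+\delta)\mid Y)\ge0.9N$ bits.
\end{enumerate}
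Consequently, for all $K\ge3$ and $0<\eta<1$,
\[
(c/\eta)^{(K-1)/2}\le W(K,\eta)\le(C/\eta)^{(K-1)/2}.
\]
\end{theorem}

\paragraph{Layer-wise dependency:}
Write $F=f^{(L)}\circ\dots\circ f^{(1)}$, and let $h_l$ be the output of layer $l$ on the attacked input $h_0=X+\delta$. The attack in (ii) produces finitely many inputs, and each layer is a function of the preceding one. Hence, for every $l\le L$,
\[
I(h_{l-1};h_l\mid Y)=H(h_l\mid Y)\ge H(h_L\mid Y)\ge0.9N.
\]
The left side is the dependency in Assumption A1 of \cite{craig}, taken with Shannon information and a per-sample attack. Thus sufficiency can force $(c/\eta)^{(K-1)/2}$ bits of dependency at \emph{every} layer of the subnetwork. By Theorem~\ref{thm:upper}(c), $(C/\eta)^{(K-1)/2}$ bits always suffice at its last layer.

Theorem~\ref{thm:main} rests on two lemmas. The first identifies all nearly optimal classifiers of our task. Two families of sets are \emph{cross-intersecting} if every member of one meets every member of the other.

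\begin{lemma}\label{lem:cross}
There is an absolute constant $\tau\in(0,0.01)$ with the following property. Let $K\ge3$, and let the prior $\pi$ satisfy $|K\pi_y-1|\le\tau$ for all $y$. Let $\mu_y$ be the law of a random set $a\subseteq[n]$ that contains each $i$ independently with probability $p_{yi}$, where $|p_{yi}-\frac25|\le\tau$. Suppose that $\cA_1,\dots,\cA_K\subseteq2^{[n]}$ are pairwise cross-intersecting and that $\sum_y\pi_y\mu_y(\cA_y)\ge\frac25-\tau$. Then for some $i\in[n]$,
\[
\sum_y\pi_y\mu_y(\cA_y)\le\sum_y\pi_yp_{yi}-\frac1{20}\sum_y\pi_y\,\mu_y(a\notin\cA_y\mid i\in a).
\]
\end{lemma}

The second lemma turns many independent distinctions into width.

\begin{lemma}\label{lem:cube}
Let $J$ be finite, and let $C_j^+,C_j^-\subseteq\R^d$ be convex for $j\in J$. Suppose that $\bigcap_{j\in J}C_j^{\epsilon_j}\neq\emptyset$ for every $\epsilon\in\{+,-\}^J$. If a continuous $F:\R^d\to\R^k$ satisfies $F(C_j^+)\cap F(C_j^-)=\emptyset$ for all $j$, then $k\ge|J|$.
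\end{lemma}

\noindent{\bf Intuition:} With two classes, raising one prior only enlarges that class's optimal decision region. The regions are nested, so they are level sets of one function. With three classes, a small change of prior can make an entirely different feature the best one to trust. On a typical input the attacker can vary many of these features independently, and a layer that serves all the corresponding heads must retain each of them.

\medskip
\noindent{\bf Question:} Optimal multiclass robust classifiers may need to randomize \cite{gjk,dai}. Does the lower bound survive when heads are allowed to do so?

\subsection{Further Theoretical Insights}
The exponent survives, through a different construction.

\begin{theorem}\label{thm:soft}
For all $K\ge3$ and $0<\eta<1$,
\[
\Big(\frac{c}{K^9\eta}\Big)^{(K-1)/2}\le W_{\rm rand}(K,\eta)\le\Big(\frac C\eta\Big)^{(K-1)/2}.
\]
The lower bound holds for finitely supported classes, with $S$ a symmetric convex polytope.
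\end{theorem}

The next lemma lets us specify such a task by listing the groups of inputs that can be attacked into a common point.

\begin{lemma}\label{lem:real}
For every finite hypergraph with a nonempty edge, there are distinct points $x_v$, one for each vertex, and a symmetric convex polytope $S$ with the following property. For every set $T$ of at least two vertices, $\bigcap_{v\in T}(x_v+S)\ne\emptyset$ if and only if $T$ is contained in an edge.
\end{lemma}

\section{Constructions and Analysis}
\subsection{Setup for Theorem~\ref{thm:main}}\label{sec:hard}
\paragraph{Priors:}
Take $\tau$ from Lemma~\ref{lem:cross}. Choose $\xi_1,\dots,\xi_n\in[-\tau,\tau]^K$, each with coordinate sum zero, such that $|\xi_i-\xi_j|^2>4K\eta$ for $i\ne j$. The appendix checks that this is possible. Put
\[
\pi^j_y=\frac{1+\xi_{jy}}K,\qquad p_{yi}=\frac25+\frac{\xi_{iy}}2-\frac{|\xi_i|^2}{4K}.
\]
These satisfy the bounds in Lemma~\ref{lem:cross}, and
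\begin{equation}\label{eq:value}
\sum_y\pi^j_yp_{yi}=\frac25+\frac{|\xi_j|^2-|\xi_i-\xi_j|^2}{4K}.
\end{equation}

\paragraph{Data and attack:}
Choose distinct sign vectors $s_1,\dots,s_K\in\{\pm1\}^{\lceil\log_2K\rceil}$. An input consists of $n$ blocks of this length. To sample class $y$, draw $a\sim\mu_y$, set the blocks indexed by $a$ to $2s_y$, and set the others to $0$. Let $B(y,a)$ be the closed $L_\infty$ ball of radius $1$ around this input.

The attacker cannot change the signs of a block in $a$, but can move any other block to any sign vector. For $b\subseteq[n]$, let $z_{y,y'}(b)$ have blocks $s_y$ on $b$ and $s_{y'}$ elsewhere. Then
\begin{equation}\label{eq:meet}
z_{y,y'}(b)\in B(y,a)\ \text{ if }a\subseteq b,\qquad
z_{y,y'}(b)\in B(y',a')\ \text{ if }a'\cap b=\emptyset.
\end{equation}
Reading the signs of block $i$ gives robust accuracy $p_{yi}$ on class $y$. By \eqref{eq:value}, block $j$ is the best block to read under $\pi^j$. Lemma~\ref{lem:cross} will show that combining blocks does not help.

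\subsection{Setup for Theorem~\ref{thm:soft}}\label{sec:soft}
Fix an integer $M\ge1$ and put
\[
\cJ=\Big\{j\in\mathbb Z^K:\ \sum_yj_y=0,\ \max_y|j_y|\le M\Big\},\qquad
r=\frac1{8K^2M},\qquad\lambda=\frac r{8K},\qquad\lambda'=\frac\lambda{2K^2}.
\]
Choosing the first $K-1$ coordinates in $[0,M/(K-1)]$ shows that $|\cJ|\ge(M/K)^{K-1}$. Let $\mu$ be the law of a subset of $\cJ$ that contains each element independently with probability $1/3$.

\paragraph{Data:}
Each vertex $v$ below has a class $y(v)$ and a weight $w_v$.
\begin{center}
\begin{tabular}{llcc}
\toprule
Vertex & Indices & Class & Weight\\
\midrule
$U_{y,l}$ & $y\in[K]$, $l\in\mathbb Z+\frac12$, $|l|<M$ & $y+1$ & $1$\\
$V_{y,l}$ & $y\in[K]$, $l\in\mathbb Z+\frac12$, $|l|<M$ & $y+2$ & $e^{rl}$\\
$E_{y,l}$ & $y\in[K]$, $l\in\mathbb Z$, $|l|\le M$ & $y$ & $\lambda$\\
$R_{y,a}$ & $y\in\{1,2\}$, $a\subseteq\cJ$ & $y$ & $\lambda'\mu(a)$\\
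\bottomrule
\end{tabular}
\end{center}
The total weight $m_y$ of class $y$ is at most $7M$. The measure $P_y$ gives mass $w_v/m_y$ to each vertex of class $y$.

\paragraph{Attack:}
Apply Lemma~\ref{lem:real} to the hypergraph with the following edges.
\begin{enumerate}[label=(E\arabic*),nosep]
\item The pairs $\{U_{y,l},V_{y,l}\}$, $\{U_{y,l},E_{y,l-1/2}\}$ and $\{V_{y,l},E_{y,l+1/2}\}$.
\item For each $i\in\cJ$ and $y\in[K]$, the set $\{E_{t,i_t}:t\ne y\}$, together with all $R_{y,a}$ with $i\notin a$ when $y\in\{1,2\}$.
\item For each $b\subseteq\cJ$, the set of all $R_{1,a}$ with $a\subseteq b$, all $R_{2,a'}$ with $a'\cap b=\emptyset$, and all $E_{t,l}$ with $3\le t\le K$.
\end{enumerate}

\paragraph{Priors:}
For $j\in\cJ$, define $\omega^j\in\Delta_K$ by $\omega^j_{y+1}/\omega^j_{y+2}=e^{rj_y}$ for all $y$. These equations are consistent because $\sum_yj_y=0$. Let $\pi^j_y$ be proportional to $\omega^j_ym_y$.

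Under this prior, the pair $U_{y,l},V_{y,l}$ compares $j_y$ with $l$. The comparisons single out the vertices $E_{y,j_y}$. These in turn make it worthwhile to protect $R_{y,a}$ exactly when $j\in a$.

\section{Related Work}
The closest theorem is that of Huber and Strassen \cite{hs}. For two hypotheses described by $2$-alternating capacities, it gives one likelihood ratio whose thresholds are minimax for all priors. The same nesting occurs in parametric minimum cuts \cite{ggt}. With more hypotheses, least favorable distributions generally depend on the error weights \cite{fzp}. Dobriban et al.\ \cite{dhhr} also found three-class Gaussian tasks whose optimal robust thresholds jump as the prior varies. Neither observation excludes a low-dimensional statistic followed by a complicated head. Theorems~\ref{thm:main} and~\ref{thm:soft} do exclude it, and we know of no earlier lower bound of this kind.

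For a given distribution, optimal robust accuracy has been characterized through optimal transport \cite{bcm,gjk} and conflict hypergraphs \cite{dai}, with recent extensions to general losses \cite{gg}. We use the conflict description from these works. Bhagoji, Cullina and Zhao \cite{bcz} bound the robustness of a given feature extractor through collisions in its feature space. Our bounds apply to all feature extractors of a given width.

Lemma~\ref{lem:cross} is a weighted, stable relative of Hilton's theorem \cite{hilton} in which every family has its own product measure. Two families with different product measures were treated in \cite{stt}. Our proof follows the spectral stability method of Friedgut \cite{friedgut}, reproves the form of the Friedgut--Kalai--Naor theorem \cite{fkn} that it needs, and ends with a bootstrapping step of the kind used in \cite{ekl}. Encoding a choice of coordinate by an intersecting family is the biased long code of Dinur and Safra \cite{ds}. The use of the Borsuk--Ulam theorem against continuous encoders is standard in nonlinear approximation \cite{dhm}.

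\section{Conclusion}
\paragraph{Discussion}
A layer of $K-1$ neurons can preserve clean accuracy under every change of class prior. For robust accuracy, this remains true in general only when $K=2$. Three classes can require width of order $1/\eta$, and at a small fixed tolerance $K$ classes can require exponential width. On the task of Theorem~\ref{thm:main}, an $\eta$-sufficient subnetwork cannot reduce the input dimension by more than a factor $6\lceil\log_2K\rceil$. These are worst-case statements. The constant $c$ is small, and we make no claim that image datasets attain the bounds.

\paragraph{Looking ahead}
Theorem~\ref{thm:soft} uses a specially constructed polytope and loses a factor $K^9$ in the base. We do not know whether it holds for $L_\infty$ attacks, or with an absolute constant in the base. The worst-case width for Euclidean attacks is also left open.

\begin{thebibliography}{99}\small
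\bibitem{craig} J. Craig, J. Andle, T. S. Nowak, S. Yasaei Sekeh. A theoretical perspective on subnetwork contributions to adversarial robustness. arXiv:2307.03803.
\bibitem{shafahi} A. Shafahi et al. Adversarially robust transfer learning. arXiv:1905.08232.
\bibitem{hs} P. J. Huber, V. Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 1973.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{bi} E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{nnr} M. Nasz\'odi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.} 142, 2020.
\bibitem{gjk} N. Garc\'ia Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.
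\bibitem{dai} S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.
\bibitem{ggt} G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{fzp} M. Fau\ss, A. M. Zoubir, H. V. Poor. Minimax robust detection: classic results and recent advances. \emph{IEEE Trans. Signal Process.} 69, 2021.
\bibitem{dhhr} E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
\bibitem{bcm} A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
\bibitem{gg} C. A. Garc\'ia Trillos, N. Garc\'ia Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969.
\bibitem{bcz} A. N. Bhagoji, D. Cullina, B. Y. Zhao. Lower bounds on the robustness of fixed feature extractors to test-time adversaries. Preprint.
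\bibitem{hilton} A. J. W. Hilton. An intersection theorem for a collection of families of subsets of a finite set. \emph{J. London Math. Soc.} (2) 15, 1977.
\bibitem{stt} S. Suda, H. Tanaka, N. Tokushige. A semidefinite programming approach to a cross-intersecting problem with measures. \emph{Math. Program.} 166, 2017.
\bibitem{friedgut} E. Friedgut. On the measure of intersecting families, uniqueness and stability. \emph{Combinatorica} 28, 2008.
\bibitem{fkn} E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29, 2002.
\bibitem{ekl} D. Ellis, N. Keller, N. Lifshitz. Stability versions of Erd\H{o}s--Ko--Rado type theorems via isoperimetry. \emph{J. Eur. Math. Soc.} 21, 2019.
\bibitem{ds} I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. \emph{Ann. of Math.} 162, 2005.
\bibitem{dhm} R. A. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
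\end{thebibliography}

\appendix
\section{Sufficiency Guarantees}
\subsection{Proof of Lemma~\ref{lem:net}}
For each $\pi$, choose $P(\pi)\in\mathcal P$ within $\eta/4$ of the supremum. Let $\zeta(\pi)$ be the orthogonal projection of $K\pi+P(\pi)$ onto the hyperplane of coordinate sum zero. Then $\|\zeta(\pi)\|_1\le4K$. Group the priors by the integer vector $(\lfloor\zeta_y(\pi)/\sqrt\eta\rfloor)_{y\le K}$.

This vector has $\ell_1$ norm at most $R=\lceil5K/\sqrt\eta\rceil$, and its coordinate sum lies in $(-K,0]$. It is determined by that sum and its first $K-1$ coordinates. The number of groups is therefore at most
\[
K\,2^{K-1}\binom{R+K-1}{K-1}\le(C/\eta)^{(K-1)/2}.
\]
Let $\pi,\pi'$ be in one group, and write $P=P(\pi)$ and $P'=P(\pi')$. Since $\pi-\pi'$ has coordinate sum zero, the inequality $4\langle u,v\rangle\le|u+v|^2$ gives
\[
4K\langle\pi-\pi',P-P'\rangle\le|\zeta(\pi)-\zeta(\pi')|^2\le K\eta.
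\]
Also $\langle\pi',P-P'\rangle\le\eta/4$, so $\langle\pi,P-P'\rangle\le\eta/2$. Keeping one point $P(\pi')$ from each group proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{(a)}
Let $\bar P=\sum_yP_y$ and $\ell_y=dP_y/d\bar P$, so that $\sum_y\ell_y=1$ and $\Acc_\pi(g)=\int\sum_y\pi_yg_y\ell_y\,d\bar P$. If $\sum_y\|\tilde\ell_y-\ell_y\|_{L^1(\bar P)}\le\eta/2$, then the rule $\arg\max_y\pi_y\tilde\ell_y$ is within $\eta$ of optimal for every prior. For the width bound, approximate $\ell_1,\dots,\ell_{K-1}$ by continuous functions and let the head obtain $\tilde\ell_K$ by subtraction. For the bit bound, round each $\ell_y$ down to a multiple of $\eta/(2K^2)$.

\paragraph{(b)}
Thresholding $g_1$ at a uniformly random level preserves robust accuracy in expectation. Hence randomization does not increase $\gamma^*_\pi$ when $K=2$.

Let $m=\lceil2/\eta\rceil$ and $t_i=i/m$ for $0\le i\le m$. By inner regularity, there are compact sets $A_i,B_i$ with $(A_i+S)\cap(B_i+S)=\emptyset$ whose value
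\[
t_iP_1(A_i)+(1-t_i)P_2(B_i)
\]
is within $\eta/(2m+2)$ of $\gamma^*_{(t_i,1-t_i)}$. Let $A_i'$ consist of the points lying in at least $m+1-i$ of the sets $A_0,\dots,A_m$. Let $B_i'$ consist of those lying in at least $i+1$ of the sets $B_0,\dots,B_m$. A point of $A_i'$ and a point of $B_i'$ share an index, so $A_i'+S$ and $B_i'+S$ are disjoint compact sets.

This replacement moves each point's memberships in the $A_i$ to the largest indices, and its memberships in the $B_i$ to the smallest. The sum of the $m+1$ values therefore does not decrease. No value exceeds its optimum, so each new value is within $\eta/2$ of optimal.

Choose continuous $\phi_i:\R^d\to[0,1]$ equal to $1$ on $A_i'+S$ and to $0$ on $B_i'+S$, and put $F=\sum_i\phi_i$. The sets $A_i'$ increase and the sets $B_i'$ decrease. Hence $F\ge m+1-i$ on $A_i'+S$ and $F\le m-i$ on $B_i'+S$, so a threshold of $F$ attains the $i$th value. Rounding a prior to the grid costs at most $1/m\le\eta/2$. The map $\lfloor F\rfloor$ works equally well and takes at most $m+2$ values.

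\paragraph{(c)}
Apply Lemma~\ref{lem:net}, with tolerance $\eta/2$, to the set of achievable vectors of per-class robust accuracies. This gives a list of at most $(C/\eta)^{(K-1)/2}$ classifiers. Storing each prediction in $\lceil\log_2K\rceil$ bits proves the bit bound, after enlarging $C$. Since $K\le2^{K-1}$, the width bound follows if each classifier $g$ can be stored in $K$ continuous coordinates with loss at most $\eta/2$.

Put $\epsilon=\eta/4$ and $q_y(x)=\inf_{\delta\in S}g_y(x+\delta)$. By Lusin's theorem, there is a compact $D_y$ with $P_y(D_y)\ge1-\epsilon$ on which $q_y$ is continuous. For $L\ge1$ define
\[
g_y^L(z)=\max_{x\in D_y}\big(q_y(x)-L\operatorname{dist}(z,x+S)\big)_+ .
\]
These functions are continuous and vanish outside a fixed compact set. They satisfy $g_y^L\ge q_y(x)$ on $x+S$ for $x\in D_y$. By compactness of $D_y$, they decrease as $L\to\infty$ to a limit that is at most $g_y$. Dini's theorem, applied to $\max(1,\sum_yg_y^L)$, gives an $L$ with $\sum_yg_y^L\le1+\epsilon$ everywhere.

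A randomized head divides $g^L$ by $1+\epsilon$ and assigns the remaining probability to class $1$. It loses at most $2\epsilon$. If $g$ is not randomized, then $q_y\in\{0,1\}$, and the head $\arg\max_yg_y^L$ loses at most $\epsilon$.\qed

\section{Necessary Width and Dependency}
Suppose that two product measures on sets have inclusion probabilities with $p_i+p_i'\le1$. Their \emph{disjoint coupling} $(a,a')$ treats the coordinates independently. It puts $i$ in $a$ only, in $a'$ only, or in neither, with probabilities $p_i$, $p_i'$ and $1-p_i-p_i'$.

\subsection{Proof of Lemma~\ref{lem:cross}}
Here $o(1)$ denotes a quantity that tends to $0$ with $\tau$, uniformly in $K$, $n$ and all other data. Write $a_i=\mathbf 1[i\in a]$.

\paragraph{Step 1: two families.}
Let $f,f'$ be the indicators of two cross-intersecting families. Suppose that their measures are $\alpha,\alpha'$, under product measures with parameters $p_i,p_i'\in[\frac25-\tau,\frac25+\tau]$. Expand $f$ in the orthonormal basis $\prod_{i\in T}\chi_i$, where $\chi_i=(a_i-p_i)/\sqrt{p_i(1-p_i)}$. Expand $f'$ in the corresponding basis for its own measure. Under the disjoint coupling, $f(a)f'(a')=0$ and $\E\chi_i\chi_i'=-r_i$, where
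\[
r_i=\sqrt{\frac{p_ip_i'}{(1-p_i)(1-p_i')}}=\frac23+o(1),\qquad r_i\le\bar r:=\frac{2/5+\tau}{3/5-\tau}.
\]
Therefore
\begin{equation}\label{eq:fourier}
0=\alpha\alpha'+\sum_{T\ne\emptyset}\hat f(T)\hat f'(T)\prod_{i\in T}(-r_i).
\end{equation}
Cauchy--Schwarz gives $\alpha\alpha'\le\bar r\sqrt{\alpha(1-\alpha)\alpha'(1-\alpha')}$, and hence
\begin{equation}\label{eq:pair}
\alpha\alpha'\le\bar r^2(1-\alpha)(1-\alpha').
\end{equation}

\paragraph{Step 2: the two largest measures are close to $2/5$.}
Now let $f,f'$ describe the two families among the $\cA_y$ with the largest measures, $\alpha\ge\alpha'$. Since $K\ge3$, every $\pi_y$ is at most $\frac13+o(1)$. The hypothesis thus gives $\alpha+2\alpha'\ge\frac65-o(1)$.

In the limit $\tau=0$, this inequality forces $\alpha\ge\frac25$, and \eqref{eq:pair} gives
\[
\frac65\le\alpha+2\alpha'\le\alpha+\frac{8(1-\alpha)}{4+5\alpha}.
\]
The right side is convex in $\alpha$. It equals $\frac65$ at $\alpha=\frac25$ and $1$ at $\alpha=1$, so the only solution is $\alpha=\alpha'=\frac25$. By compactness of $[0,1]^2$, we conclude that $\alpha,\alpha'=\frac25+o(1)$.

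\paragraph{Step 3: both families are close to the same coordinate.}
Let $b_i=\hat f(\{i\})$ and $u=\sum_{|T|\ge2}\hat f(T)^2$, and define $b',u'$ from $f'$. By Parseval, both $|b|^2+u$ and $|b'|^2+u'$ equal $\frac6{25}+o(1)$. From \eqref{eq:fourier},
\[
\frac4{25}\le\frac23\langle b,b'\rangle+\frac29(u+u')+o(1)
=\frac4{25}-\frac13|b-b'|^2-\frac19(u+u')+o(1).
\]
Hence $u$, $u'$ and $|b-b'|$ are all $o(1)$.

Put $\ell=\alpha+\sum_ib_i\chi_i$. Since $f$ is Boolean, $\ell^2-\ell=(\ell-f)(\ell+f-1)$, so $\|\ell^2-\ell\|_1=o(1)$. The $\chi_i$ are independent, centered and uniformly bounded. Hoeffding's inequality therefore gives $\|\ell\|_8\le C$, and so $\|\ell^2-\ell\|_4\le C$. Interpolating between these two norms yields $\|\ell^2-\ell\|_2=o(1)$.

For $i\ne j$, the Fourier coefficient of $\ell^2-\ell$ at $\{i,j\}$ is $2b_ib_j$. Thus $|b|^4-\sum_ib_i^4=o(1)$. Since $|b|^2=\frac6{25}+o(1)$, some $i$ has $b_i^2=|b|^2-o(1)$. It follows that $f$ is within $o(1)$ in $L^2$ of $\frac25\pm(a_i-\frac25)$. The minus sign gives the values $\frac45$ and $-\frac15$, which is impossible for Boolean $f$. So $\|f-a_i\|_2=o(1)$. Because $u'$ and $|b-b'|$ are $o(1)$, the same holds for $f'$ under its own measure, with the same $i$.

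\paragraph{Step 4: the exact inequality.}
For this $i$, put
\[
\epsilon_y=\mu_y(a\notin\cA_y\mid i\in a),\qquad\beta_y=\mu_y(a\in\cA_y\mid i\notin a).
\]
For $y'\ne y$, the families $\{a:a\in\cA_y\}$ and $\{a:a\cup\{i\}\in\cA_{y'}\}$ of subsets of $[n]\setminus\{i\}$ are cross-intersecting. Their measures are $\beta_y$ and $1-\epsilon_{y'}$, so \eqref{eq:pair} gives $\beta_y(1-\epsilon_{y'})\le\bar r^2\epsilon_{y'}$.

Choose $y'\ne y$ to minimize $\epsilon_{y'}$. Step 3 applies to two classes, so this minimum is $o(1)$. Since $\bar r^2=\frac49+o(1)$, for small $\tau$ we obtain $\beta_y\le\frac12\epsilon_{y'}\le\frac12\epsilon_{y+1}$. Consequently
\[
\mu_y(\cA_y)=p_{yi}(1-\epsilon_y)+(1-p_{yi})\beta_y\le p_{yi}-0.39\,\epsilon_y+0.305\,\epsilon_{y+1}.
\]
Multiply by $\pi_y$ and sum, using $\pi_y\le1.03\,\pi_{y+1}$. The lemma follows because $0.39-1.03\cdot0.305>\frac1{20}$.\qed

\subsection{Proof of Lemma~\ref{lem:cube}}
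Choose $z_\epsilon\in\bigcap_jC_j^{\epsilon_j}$ for each $\epsilon$, and define
\[
\Phi(t)=\sum_\epsilon z_\epsilon\prod_{j\in J}\frac{1+\epsilon_jt_j}2,\qquad t\in[-1,1]^J.
\]
By convexity, $\Phi$ maps the facet $t_j=\pm1$ into $C_j^\pm$. If $k<|J|$, the Borsuk--Ulam theorem gives a point $t$ on the boundary of the cube with $F(\Phi(t))=F(\Phi(-t))$. The points $t$ and $-t$ lie on opposite facets, which contradicts the hypothesis.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The priors exist.}
The cube $[-\tau,\tau]^K$ has width $2\tau\sqrt K$ along its diagonal. By Brunn's theorem, its central section is the largest section orthogonal to that diagonal, so it has volume at least $(2\tau)^{K-1}/\sqrt K$. A ball of radius $2\sqrt{K\eta}$ in $\R^{K-1}$ has volume at most $(C\eta)^{(K-1)/2}$. A maximal subset of the section with distances greater than $2\sqrt{K\eta}$ therefore has at least $(c/\eta)^{(K-1)/2}$ points. This supplies the $\xi_j$ of Section~\ref{sec:hard}. We take $c\le\min(\tau,10^{-4})$, and note that $n\ge1$ forces $\eta\le c$.

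\paragraph{The head for $\pi^j$ reads block $j$.}
Let $T$ be the set of the $N$ served indices. For $j\in T$, choose a head $G_j$ attaining $\gamma_{\pi^j}(F)$. One exists because only finitely many accuracies are possible. Let
\[
\cA^j_y=\{a:\ G_j\circ F\text{ outputs }y\text{ on all of }B(y,a)\},\qquad
\epsilon^j_y=\mu_y(a\notin\cA_y^j\mid j\in a).
\]
By \eqref{eq:meet}, the families $\cA_1^j,\dots,\cA_K^j$ are pairwise cross-intersecting. Comparison with the classifier that reads block $j$ gives
\[
\sum_y\pi^j_y\mu_y(\cA^j_y)\ge\sum_y\pi_y^jp_{yj}-\eta\ge\frac25-\tau.
\]
By Lemma~\ref{lem:cross} and \eqref{eq:value}, some $i$ satisfies
\[
\frac{|\xi_i-\xi_j|^2}{4K}+\frac1{20}\sum_y\pi_y^j\,\mu_y(a\notin\cA^j_y\mid i\in a)\le\eta.
\]
The separation of the $\xi_i$ forces $i=j$. Since $\pi^j_y\ge0.99/K$, we get
\begin{equation}\label{eq:small}
\frac1K\sum_y\epsilon_y^j\le21\eta\le0.01\qquad(j\in T).
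\end{equation}

\paragraph{Width.}
Choose $y$ uniformly, and draw $(a,a')$ from the disjoint coupling of $\mu_y$ and $\mu_{y+1}$. Let $J$ be the set of $j\in T$ such that
\[
j\notin a\cup a',\qquad a\cup\{j\}\in\cA_y^j,\qquad a'\cup\{j\}\in\cA^j_{y+1}.
\]
Given $y$, the first event has probability at least $0.18$ and is independent of the other two. Those hold together with probability at least $1-\epsilon_y^j-\epsilon^j_{y+1}$. By \eqref{eq:small}, $\E|J|\ge0.18\cdot0.98\,N\ge N/6$. Fix an outcome with $|J|\ge N/6$, and set
\[
C_j^+=B(y,a\cup\{j\}),\qquad C_j^-=B(y+1,a'\cup\{j\}).
\]
The head $G_j$ outputs different classes on $F(C_j^+)$ and $F(C_j^-)$, so these sets are disjoint. For any $J^+\subseteq J$, \eqref{eq:meet} shows that $z_{y,y+1}(a\cup J^+)$ lies in $C_j^+$ for $j\in J^+$ and in $C_j^-$ for $j\in J\setminus J^+$. Lemma~\ref{lem:cube} proves (i).

\paragraph{Dependency.}
Given an input of class $y$ with set $a$, the attacker forms $b\supseteq a$ by adding each $i\notin a$ independently with probability $(\frac12-p_{yi})/(1-p_{yi})$. The attacked input is $Z=z_{y,y+1}(b)\in B(y,a)$. Given $Y=y$, the set $b$ is uniform on $2^{[n]}$.

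If $j\in b$, then $Z\in B(y,a\cup\{j\})$. The set $a\setminus\{j\}$ is independent of the event $j\in b$. Conditionally on that event, $G_j(F(Z))$ therefore equals $y$ except with probability at most $\epsilon_y^j$. The complement of $b$ is also uniform, so it can be coupled coordinatewise to contain a sample of $\mu_{y+1}$. The same argument shows that, conditionally on $j\notin b$, the head outputs $y+1$ except with probability at most $\epsilon^j_{y+1}$.

By \eqref{eq:small}, the bit $b_j=\mathbf 1[j\in b]$ can thus be predicted from $(F(Z),Y)$ with error at most $0.01$, for each $j\in T$. Fano's inequality gives $H(b_j\mid F(Z),Y)\le0.1$. These $N$ bits are independent and uniform given $Y$, so
\[
H(F(Z)\mid Y)\ge I\big((b_j)_{j\in T};F(Z)\mid Y\big)\ge N-\sum_{j\in T}H(b_j\mid F(Z),Y)\ge0.9N.
\]
This proves (ii). The bounds on $W$ follow from (i) with the largest admissible $n$, from $W\ge1$, and from Theorem~\ref{thm:upper}, after decreasing $c$.\qed

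\subsection{Proof of Lemma~\ref{lem:real}}
Take a Euclidean space with one basis vector $x_v$ for each vertex and one basis vector $z_e$ for each edge. Let $S=\operatorname{conv}\{\pm(z_e-x_v):v\in e\}$. Then $z_e\in x_v+S$ whenever $v\in e$, which proves one direction.

Conversely, let $z\in\bigcap_{v\in T}(x_v+S)$, and take distinct $v,v'\in T$. Define a linear functional $\phi$ by $\phi(x_v)=1$, $\phi(x_{v'})=-1$, $\phi(x_u)=0$ for all other vertices $u$, and
\[
\phi(z_e)=\tfrac12\big(\mathbf 1[v\in e]-\mathbf 1[v'\in e]\big).
\]
On the generators of $S$ we have $\phi\le1$. Equality holds only at $x_v-z_e$ and $z_e-x_{v'}$ for edges $e$ containing both $v$ and $v'$. The vectors $x_v-z$ and $z-x_{v'}$ lie in $S$ and their $\phi$-values sum to $2$, so both values equal $1$. Hence such an edge exists, and $z$ is supported on $v$, $v'$ and the edges containing both.

This settles $|T|=2$. If $|T|\ge3$, applying it to all pairs shows that $z$ is supported on edges containing $T$. There is at least one, because the coordinates of $z$ sum to $1$.\qed

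\subsection{Proof of Theorem~\ref{thm:soft}}
The upper bound is Theorem~\ref{thm:upper}(c). For the lower bound, use the task of Section~\ref{sec:soft} and put $\theta=1/(K-1)$. For a randomized classifier $g$, write $q(v)=\inf_{\delta\in S}g_{y(v)}(x_v+\delta)$. Every edge $e$ imposes
\begin{equation}\label{eq:feasible}
\sum_y\max\{q(v):v\in e,\ y(v)=y\}\le1,
\end{equation}
where an empty maximum is $0$. Conversely, let $q$ take values in $[0,1]$ and satisfy \eqref{eq:feasible}. By Lemma~\ref{lem:real}, the functions $g_y(z)=\max\{q(v):y(v)=y,\ z\in x_v+S\}$ have sum at most $1$. Giving the remainder to class $1$ produces a classifier that achieves at least $q$.

Fix $j\in\cJ$ and write $\omega=\omega^j$. Any two entries of $\omega$ have ratio at most $e^{KrM}=e^{1/(8K)}$, so
\begin{equation}\label{eq:omega}
\omega_y\ge\frac1{2K},\qquad\theta-\omega_y\ge\frac1{2K^2}.
\end{equation}
The accuracy under $\pi^j$ is the \emph{score} $\sum_v\omega_{y(v)}w_vq(v)$ divided by $\sum_y\omega_ym_y$, and this divisor is at most $7M$.

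\paragraph{Step 1: a reference solution.}
Define
\[
q^*(U_{y,l})=\mathbf 1[l<j_y],\quad q^*(V_{y,l})=\mathbf 1[l>j_y],\quad
q^*(E_{y,l})=\theta\,\mathbf 1[l=j_y],\quad q^*(R_{y,a})=\theta\,\mathbf 1[j\in a].
\]
We check \eqref{eq:feasible}. In an edge (E1), at most one vertex has a nonzero value. In an edge (E2) with $i=j$, the $R$-vertices have value $0$ and the others sum to $1$. If $i\ne j$, then $i$ and $j$ differ in at least two coordinates, so at most $K-2$ of the $E$-vertices are nonzero, and the $R$-vertices contribute at most $\theta$. In an edge (E3), at most one of the classes $1$ and $2$ contributes, and every class contributes at most $\theta$. Thus $q^*$ is achievable.

\paragraph{Step 2: comparison with any classifier.}
Let $q$ come from a classifier, and let $D$ be the score of $q^*$ minus the score of $q$. We divide the vertices into three groups.

First consider the $U$- and $V$-vertices and the $E_{y,l}$ with $l\ne j_y$. The score coefficients of $U_{y,l}$ and $V_{y,l}$ are $\omega_{y+2}e^{rj_y}$ and $\omega_{y+2}e^{rl}$. Since $|j_y-l|\ge\frac12$, they differ by at least $\frac1{2K}e^{-rM}\frac r2\ge\lambda$, and $q^*$ selects the larger. Attach $E_{y,l-1/2}$ to this pair if $l<j_y$, and attach $E_{y,l+1/2}$ if $l>j_y$. The resulting triples partition the group. Their three classes are distinct because $K\ge3$. If the selected vertex has value $x$, then (E1) bounds each of the other two values by $1-x$. Their coefficients sum to at most the selected coefficient. So this group contributes a nonnegative amount to $D$.

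Next consider the vertices $E_{y,j_y}$, and write $u_y=q(E_{y,j_y})$. By (E2), the numbers $\sigma_y=1-\sum_{t\ne y}u_t$ are nonnegative. Put $\sigma=\sum_y\sigma_y$. Using $\sum_{y\ne t}(\theta-\omega_y)=\omega_t$ and \eqref{eq:omega}, the contribution of this group to $D$ is
\[
\lambda\sum_y\omega_y(\theta-u_y)=\lambda\sum_y(\theta-\omega_y)\sigma_y\ge\lambda'\sigma.
\]
Solving for $u_y$ gives $u_y=\sigma_y+\theta(1-\sigma)$, and hence
\begin{equation}\label{eq:rest}
\sum_{t=3}^Ku_t\ge1-\theta-\sigma.
\end{equation}

Finally consider the $R$-vertices. If $j\notin a$, then (E2) gives $q(R_{y,a})\le\sigma_y\le\sigma$. If $j\in a$, then (E3) and \eqref{eq:rest} give $q(R_{y,a})\le\theta+\sigma$. Therefore
\[
d^j_y(a):=\theta\,\mathbf 1[j\in a]+\sigma-q(R_{y,a})\ge0\qquad(y=1,2).
\]
This group contributes $\lambda'\sum_{y=1}^2\omega_y(\E_\mu d_y^j-\sigma)$ to $D$. Adding the three contributions gives
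\begin{equation}\label{eq:stable}
D\ge\frac{\lambda'}{2K}\big(\E_\mu d_1^j+\E_\mu d_2^j\big).
\end{equation}

\paragraph{Step 3: width.}
Let $F:\R^d\to\R^k$ be continuous and $\eta$-sufficient for randomized heads. For each $j$, choose a head $G_j$ with accuracy at least $\gamma^*_{\pi^j}-2\eta$, and apply Step 2 to $G_j\circ F$. Then $D\le14M\eta$. Since $\lambda'=1/(128K^5M)$, inequality \eqref{eq:stable} gives
\[
\E_\mu d_1^j+\E_\mu d_2^j\le CK^6M^2\eta.
\]
Take $M=\lfloor c_1K^{-7/2}\eta^{-1/2}\rfloor$, with the absolute constant $c_1$ so small that the right side is at most $1/(6K)$. If this makes $M=0$, the claimed lower bound is at most $1$ for small $c$, so we may assume $M\ge1$.

Draw $(a,a')$ from the disjoint coupling of $\mu$ with itself. Let $J$ be the set of $j\notin a\cup a'$ such that
\[
d_1^j(a\cup\{j\})+d_2^j(a'\cup\{j\})<1/K.
\]
Each of $a\cup\{j\}$ and $a'\cup\{j\}$ has the law of $\mu$ conditioned on an event of probability $1/3$. The left side therefore has expectation at most $1/(2K)$, and the inequality holds with probability at least $1/2$. It is independent of the event $j\notin a\cup a'$, which has probability $1/3$. Fix an outcome with $|J|\ge|\cJ|/6$.

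Write $B(v)=x_v+S$, and for $j\in J$ set
\[
C_j^+=B(R_{1,a\cup\{j\}})\cap\bigcap_{t=3}^KB(E_{t,j_t}),\qquad C_j^-=B(R_{2,a'\cup\{j\}}).
\]
Suppose that $F(C_j^+)$ and $F(C_j^-)$ shared a point. By \eqref{eq:rest}, the probabilities that $G_j$ outputs there would sum to at least
\[
q(R_{1,a\cup\{j\}})+q(R_{2,a'\cup\{j\}})+\sum_{t=3}^Ku_t
>2\theta+2\sigma-\frac1K+1-\theta-\sigma>1.
\]
So the two images are disjoint. For every $J^+\subseteq J$, the edge (E3) with $b=a\cup J^+$ supplies a point that lies in $C_j^+$ for $j\in J^+$ and in $C_j^-$ for $j\in J\setminus J^+$. Lemma~\ref{lem:cube} now gives
\[
k\ge\frac{|\cJ|}6\ge\frac16\Big(\frac MK\Big)^{K-1}\ge\Big(\frac c{K^9\eta}\Big)^{(K-1)/2},
\]
which completes the proof.\qed

\end{document}
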